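# Tight Error-Transfer Bounds for Variable-Noise Clifford Data Regression under Depolarizing Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Clifford data regression fits a correction on Clifford circuits and applies it to a non-Clifford target. A recent analysis bounds the target error by the training error times a factor that is exponential in the number of substituted rotations. This work determines how far that factor can be lowered for Pauli observables, depolarizing noise of strength $p$ after each CNOT, and features obtained by scaling the noise uniformly. Suppose that the coefficients have $\ell_1$ norm at most $A\ge2$ and that $p$ is below an absolute constant. Then the largest possible ratio between the target error and the worst Clifford training error, over circuits of all sizes, is $A^{\Theta(1/\sqrt p)}$. The lower bound comes from explicit circuits that are quadratically more sensitive to noise than all of their Clifford variants. On a pair of such targets, with $\ell$ gates and $p=\ell^{-1+o(1)}$, suitably regularized ridge regression fits every Clifford training set to error $\exp(-\ell^{1/2-o(1)})$ and still misses one target by $1/2$. The construction also gives targets whose Clifford variants all have bias at most $\delta$, but which require $\exp(\Omega(\delta/\sqrt p))$ shots from any estimator that sees only these features and the training labels, however large the training set is.

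## 1 Introduction

Learning-based quantum error mitigation estimates an ideal expectation value from noisy ones, using a model trained on circuits that can be simulated classically. In Clifford data regression (CDR), the training circuits are obtained by replacing rotations of the target with Clifford gates [2]. The variable-noise version runs each circuit at several noise levels, as in zero-noise extrapolation (ZNE), and learns a linear combination of the results [3]. The model can only be checked on the training circuits, so it matters what a good fit implies about the target.

An exact fit on all Clifford substitutions implies an exact prediction [2, 3, 4]. Pérez-Guijarro, Pagès-Zamora and Fonollosa made this statement quantitative [1, Theorem 1]. They bound the target error by the mean training error and a sampling term, both multiplied by a factor $N(\boldsymbol\theta)$ that is exponential in the number of substituted rotations. For the mean error, an exponential factor is needed simply because almost all labels can be zero. Better selection of training circuits addresses that problem [5, 6]. We ask what is lost when even the *worst* Clifford circuit is fitted well.

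Several works bear on this question. For independent uniformly random angles, Chen et al. show that a suitable Clifford ensemble reproduces the mean squared error on the targets [7]. Merkel et al. show that Clifford proxies predict the process fidelity to first order [8]. Scavino bounds the error of affine CDR from below when the training circuits miss the first-order noise response of the target [9]. The closest result is due to Govia et al., who propose the worst Clifford circuit as a heuristic bound on the bias of probabilistic error cancellation and construct a non-Clifford circuit that exceeds it [10]. To our knowledge, the size of the largest possible gap has not been determined.

We determine it, up to a constant in the exponent, for Pauli observables, depolarizing CNOT noise of strength $p$, and uniformly scaled noise levels. If $A\geq 2$ bounds the $\ell_1$ norm of the coefficients, then $N(\boldsymbol\theta)$ can be replaced by $(8A)^{28/\sqrt p}$, whatever the size of the circuit. For small $p$, it cannot be replaced by anything below $A^{c/\sqrt p}$. The circuits behind the lower bound also defeat ridge regression. They further show that the training-set size cannot always be traded for shots on the target, a possibility left open by [1, Theorem 2]. The lower bounds concern training circuits that alter only the existing one-qubit gates. They use engineered targets, and their constants are far from practical.

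Section 2 fixes the model, and Section 3 describes the targets. The main results are in Section 4, followed by conclusions in Section 5. Proofs are given in the appendices.

## 2 General Framework

Circuits act on $|0\rangle^{\otimes n}$ and consist of CNOT gates and rotations $R_P(\theta)=e^{-i\theta P/2}$ with $P\in\{X,Y,Z\}$. The observable $O$ is a Pauli string, and $f(U)$ is its ideal expectation value.

One-qubit gates are noiseless. Each CNOT is followed by a two-qubit depolarizing channel with parameter $p\in(0,1)$, which multiplies every non-identity Pauli operator on that pair by $1-p$. At *noise level* $\lambda\ge1$, this factor becomes $(1-p)^\lambda$. The channel commutes with the CNOT, so *folding* the gate into $2j-1$ copies realizes level $2j-1$ exactly. This model satisfies the noise hypothesis of [1, Theorem 1], although the simulations in [1] use one-qubit channels.

Let $\phi_\lambda(U)$ be the expectation value at level $\lambda$. The *raw bias* of $U$ is $|f(U)-\phi_1(U)|$. A *ZNE feature map* is
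$$\boldsymbol\phi(U)=[1,\phi_{\lambda_1}(U),\dots,\phi_{\lambda_J}(U)]^T,\qquad \lambda_j\ge1 \text{ real}.$$
The error of $\boldsymbol\alpha=[\alpha_0,\dots,\alpha_J]^T$ on $U$ is
$$e_{\boldsymbol\alpha}(U)=|f(U)-\boldsymbol\alpha^T\boldsymbol\phi(U)|.$$
Features are exact expectation values, except in Theorem 3.

### 2.1 Training circuits

The procedure of [1] uses the following decomposition of the channel of a rotation [11]:
$$\mathcal R_P(\theta)=\tfrac{1+\cos\theta-\sin\theta}{2}\,\mathcal R_P(0)+\tfrac{1-\cos\theta-\sin\theta}{2}\,\mathcal R_P(\pi)+\sin\theta\;\mathcal R_P(\pi/2).\tag{1}$$
A few rotations are kept. Each of the others is independently replaced by one of the three terms, with probability proportional to the absolute value of its coefficient. The factor $N(\boldsymbol\theta)$ is the product of the $\ell_1$ norms of these coefficient triples.

Let $\mathcal C(U)$ be the set of circuits that can be drawn when no rotation is kept, and let
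$$\eta_{\boldsymbol\alpha}(U)=\max_{W\in\mathcal C(U)}e_{\boldsymbol\alpha}(W).$$
Applying (1) to every rotation gives $e_{\boldsymbol\alpha}(U)\le N(\boldsymbol\theta)\,\eta_{\boldsymbol\alpha}(U)$.

Our lower bounds allow more training circuits. A *$t$-variant* of $U$ is obtained by replacing its rotations with arbitrary one-qubit gates, at most $t$ of which are non-Clifford. A $0$-variant is called a *Clifford variant*.

### 2.2 Pauli paths

A *path* of $U$ is obtained by moving $O$ backwards through the circuit, ignoring signs. At a CNOT, the string is conjugated. At a one-qubit gate, a non-identity letter may change into any non-identity letter. The *weight* of a path is the number of CNOTs at which it acts non-trivially on the pair of qubits. Let $\omega(U)$ be the largest weight. All variants of $U$ have the same paths.

For a variant $W$, let $g_W(y)$ be the expectation value when every noise channel has factor $y\in[0,1]$. Expanding in the Pauli basis gives
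$$g_W(y)=\sum_{w=0}^{\omega(U)}c_wy^w,\qquad |g_W|\le1\ \text{ on }[0,1],\tag{2}$$
with $f(W)=g_W(1)$ and $\phi_\lambda(W)=g_W((1-p)^\lambda)$. The sequence $c_w$ is the reactivity function studied in [12].

A Clifford circuit follows a single path, so $g_W(y)=f(W)\,y^{w(W)}$ with $f(W)\in\{0,\pm1\}$. A general one-qubit gate maps a letter to a combination of three letters with $\ell_1$ norm at most $\sqrt3$. Hence every $t$-variant satisfies
$$\sum_w|c_w|\le3^{t/2}.\tag{3}$$

## 3 Target Circuits and Feature Maps

A Clifford circuit of weight $w$ loses about $pw$ of its signal. A bounded polynomial of degree $w$, however, can have slope of order $w^2$ at the end of its interval. Our targets attain this slope while keeping every path short, with every CNOT noisy.

Each target consists of $r$ *units* that act on disjoint qubits and are run one after another. The observable is a product of $Z$ operators, one on each unit. For these circuits we can handle more general features.

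We call a feature map *admissible* if each non-constant feature is the expectation value of $O$ after two kinds of modification, applied in the same way to all circuits:

1. Each CNOT receives its own noise level. All levels are at least $1$, and the largest is at most three times the smallest.
2. One-qubit gates may be inserted. However, at least $r/2$ units, the same for all features, must be *intact*: no gate is inserted into them before their last gate.

All ZNE feature maps are admissible, as is the incremental folding schedule of [1]. The insertion and insertion-ZNE maps of [1] are admissible if the inserted layer acts on at most $r/2$ qubits, or if it comes after half of the units.

**Proposition 1.** *There are absolute constants $C,\gamma>0$ with the following property. For every $p\in(0,1)$ and $r\ge1$, there are circuits $U_+$ and $U_-$ with $r$ units and $\ell=r\,p^{-1+o(1)}$ gates (as $p\to0$) such that:*

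*(i) $f(U_\pm)=\pm1$. The two circuits differ in one angle, which can be placed in any unit.*

*(ii) $\omega(U_\pm)\le Cr/\sqrt p$.*

*(iii) Every non-constant feature of an admissible map has absolute value at most $e^{-\gamma r}$ on $U_\pm$.*

*Proof.* See Appendix A. ∎

We always place the differing angle in an intact unit. For fixed $r$ and small $p$, all Clifford variants have raw bias $O(\sqrt p)$, while the targets lose a constant fraction of their signal.

The construction combines several known ideas. Nisan and Szegedy related sensitivity to degree through Markov's inequality and used recursive composition to separate the two [13]. The Chebyshev polynomial of an average of bits attains the quadratic gap for bounded functions [14]. We evaluate this polynomial with Grover's iteration [15], carried out on Majorana operators as in compressed matchgate computation [16]. The additional work is to keep paths short under all substitutions, and to absorb the noise of the iteration itself with only a constant loss.

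## 4 Performance Analysis

### 4.1 The optimal transfer factor

Let $K(p,A)$ be the smallest number such that
$$e_{\boldsymbol\alpha}(U)\le K(p,A)\,\eta_{\boldsymbol\alpha}(U)$$
for all circuits, all Pauli observables, all ZNE feature maps, and all $\boldsymbol\alpha$ with $\|\boldsymbol\alpha\|_1\le A$.

**Theorem 1.** *For all $p\in(0,1)$ and $A\ge1$,*
$$K(p,A)\le(8A)^{28/\sqrt p}.$$
*There are absolute constants $c,p_0>0$ such that, for all $p\le p_0$ and $A\ge2$,*
$$K(p,A)\ge A^{c/\sqrt p}.$$

*Proof.* See Appendices B and C. ∎

The upper bound does not involve the number of qubits, the number of gates, or the total noise in the circuit. At fixed $p$, it is polynomial in $A$, a quantity that already governs the sampling overhead.

The lower bound holds even if $\eta_{\boldsymbol\alpha}$ is maximized over all Clifford variants. At fixed $p\le p_0$, its circuits have $\ell=O(\log A)$ gates. Thus, when the coefficients are unrestricted, a factor exponential in $\ell$ is necessary.

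The restriction to ZNE features in the upper bound cannot be dropped. Take $U=R_X(\pi/4)^{\otimes n}$ and $O=Z^{\otimes n}$. Use the two features obtained with and without an inserted layer $R_X(-\pi/4)^{\otimes n}$, and let $\boldsymbol\alpha=[0,1,1]^T$. The error is $1$ on $U$ and $2^{-n/2}$ on every circuit of $\mathcal C(U)$. The ratio is exactly $N(\boldsymbol\theta)=2^{n/2}$.

### 4.2 Ridge regression with folded circuits

The last example uses coefficients that no regression would choose. We now consider the coefficients learned in [1], namely the minimizer $\hat{\boldsymbol\alpha}$ of
$$\sum_{i=1}^Se_{\boldsymbol\alpha}(W_i)^2+\mu\|\boldsymbol\alpha\|_2^2 .$$
Note that $U_+$ and $U_-$ have the same variants.

**Theorem 2.** *Let $p\le1/4$. Take an admissible feature map for $U_\pm$ with $J$ non-constant features, where $6\sqrt J\le e^{\gamma r}$. Suppose that it includes the folded circuits of levels $1,3,\dots,2\lceil p^{-1}\ln(1/p)\rceil-1$. Set*
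$$\varepsilon=6\cdot3^{t/2}\exp\left(-\frac1{4Cr\sqrt p}\right).$$
*Then, for every training set of $S$ $t$-variants and every $\mu\ge S\varepsilon^2$,*
$$\|\hat{\boldsymbol\alpha}\|_2\le\sqrt5,\qquad \frac1S\sum_{i=1}^Se_{\hat{\boldsymbol\alpha}}(W_i)^2\le\frac{5\mu}S,\qquad \max_\pm e_{\hat{\boldsymbol\alpha}}(U_\pm)\ge\frac12 .$$

*Proof.* See Appendix C. ∎

Take $J$ polynomial in $1/p$, $r=\Theta(\log(1/p))$ and $\mu=S\varepsilon^2$. The root mean square training error is then $\exp(-\ell^{1/2-o(1)})$. This remains true when each training circuit keeps $\ell^{\xi}$ non-Clifford gates, for any fixed $\xi<1/2$. Since the training set is arbitrary, selecting circuits with nonzero labels does not prevent the failure. Neither does training on all Clifford variants.

### 4.3 An information-theoretic lower bound

General lower bounds show that mitigation is costly for sufficiently noisy circuits [17, 18]. In the setting of CDR, [1, Theorem 2] bounds the product $NJ(S+1)$, where $N$ is the number of shots per feature. The next result removes $S$ from the bound, for targets whose Clifford training circuits can be almost noiseless.

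**Theorem 3.** *Take an admissible feature map for $U_\pm$. Draw the training circuits as in Section 2.1, keeping fewer than $r/2$ rotations, chosen without regard to their angles. Consider any estimator that receives only the pairs $(\boldsymbol\phi(W_i),f(W_i))_{i=1}^S$ and $N$ measurement outcomes for each of the $J$ non-constant features of the target.*

*If its error is less than $1$ with probability at least $2/3$ on both $U_+$ and $U_-$, then*
$$NJ\ge e^{\gamma r}/3,$$
*for every $S$, even if the training features are exact. Every Clifford variant of $U_\pm$ has raw bias at most $Cr\sqrt p$.*

*Proof.* See Appendix D. ∎

For $\delta\ge C\sqrt p$, the choice $r=\lfloor\delta/(C\sqrt p)\rfloor$ gives raw bias at most $\delta$ on all Clifford variants, and a cost of $\exp(\Omega(\delta/\sqrt p))$. Part (ii) below shows that this exponent has the right order. Parts (i) and (iii) give the corresponding law for the raw bias.

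**Proposition 2.** *Let $p\le1/4$, and suppose that every circuit in $\mathcal C(U)$ has raw bias at most $\delta\le1/2$.*

*(i) The raw bias of $U$ is at most $8\delta^2/p$.*

*(ii) Some ZNE feature map has coefficients with $e_{\boldsymbol\alpha}(U)=0$ and $\|\boldsymbol\alpha\|_1\le e^{6\delta/\sqrt p}$.*

*(iii) There are absolute constants $c',C'>0$ such that, whenever $C'p\le\delta\le c'\sqrt p$, some circuit satisfies the hypothesis and has raw bias at least $c'\delta^2/p$.*

*Proof.* See Appendix D. ∎

## 5 Conclusions

For Pauli observables and uniformly scaled depolarizing noise of small strength $p$, the worst Clifford error controls the target error with an optimal factor $A^{\Theta(1/\sqrt p)}$. The square root reflects the quadratic gap between the weight of a circuit's paths and its sensitivity to noise. The same gap allows a target to lose almost all of its signal while its Clifford variants remain nearly noiseless.

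These are worst-case statements. They do not conflict with the average-case guarantee of [7]. Nor do they conflict with [8], which concerns process fidelity and randomizes one-qubit gates on every wire. Our constants give no useful information at the value $p=0.1$ simulated in [1]. It remains open whether a size-independent upper bound holds for unequal gate error rates.

## References

[1] J. Pérez-Guijarro, A. Pagès-Zamora, J. R. Fonollosa, "Extension of Clifford data regression methods for quantum error mitigation," arXiv:2411.16653.

[2] P. Czarnik, A. Arrasmith, P. J. Coles, L. Cincio, "Error mitigation with Clifford quantum-circuit data," *Quantum* 5, 592 (2021).

[3] A. Lowe et al., "Unified approach to data-driven quantum error mitigation," arXiv:2011.01157.

[4] A. Strikis, D. Qin, Y. Chen, S. C. Benjamin, Y. Li, "Learning-based quantum error mitigation," *PRX Quantum* 2, 040330 (2021).

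[5] P. Czarnik, M. McKerns, A. T. Sornborger, L. Cincio, "Improving the efficiency of learning-based error mitigation," arXiv:2204.07109.

[6] D. Qin, Y. Chen, Y. Li, "Error statistics and scalability of quantum error mitigation formulas," arXiv:2112.06255.

[7] Z. Chen et al., "Scalable quantum error mitigation with neighbor-informed learning," arXiv:2512.12578.

[8] S. Merkel et al., "When Clifford benchmarks are sufficient; estimating application performance with scalable proxy circuits," arXiv:2503.05943.

[9] V. Scavino, "Finite-shot operating windows for probabilistic error cancellation and Clifford data regression," arXiv:2606.21686.

[10] L. C. G. Govia et al., "Bounding the systematic error in quantum error mitigation due to model violation," arXiv:2408.10985.

[11] R. S. Bennink et al., "Unbiased simulation of near-Clifford quantum circuits," *Phys. Rev. A* 95, 062337 (2017).

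[12] P. Suchsland et al., "Quantum error mitigation from information dynamics," arXiv:2609.31934.

[13] N. Nisan, M. Szegedy, "On the degree of Boolean functions as real polynomials," *Comput. Complexity* 4 (1994).

[14] Y. Filmus, H. Hatami, N. Keller, N. Lifshitz, "On the sum of the $L_1$ influences of bounded functions," *Israel J. Math.* 214 (2016).

[15] L. K. Grover, "A fast quantum mechanical algorithm for database search," *STOC* (1996).

[16] R. Jozsa, B. Kraus, A. Miyake, J. Watrous, "Matchgate and space-bounded quantum computations are equivalent," *Proc. R. Soc. A* 466 (2010).

[17] R. Takagi, H. Tajima, M. Gu, "Universal sampling lower bounds for quantum error mitigation," *Phys. Rev. Lett.* 131, 210602 (2023).

[18] Y. Quek et al., "Exponentially tighter bounds on limitations of quantum error mitigation," *Nature Physics* 20 (2024).

[19] P. Borwein, T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer (1995).

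[20] P. Mohammadipour, X. Li, "Direct analysis of zero-noise extrapolation," arXiv:2502.20673.

[21] H. Ehlich, K. Zeller, "Schwankung von Polynomen zwischen Gitterpunkten," *Math. Z.* 86 (1964).

[22] D. J. Newman, T. J. Rivlin, "Approximation of monomials by lower degree polynomials," *Aequationes Math.* 14 (1976).

## Appendix A. Proof of Proposition 1

We use Markov's inequality [19]: a polynomial $Q$ of degree at most $d$ satisfies $\|Q'\|\le2d^2\|Q\|$, where $\|\cdot\|$ is the supremum norm on $[0,1]$.

For a circuit $B$ with $f(B)=1$ and one of its CNOTs $k$, let $\Delta_k\ge0$ be the drop in the expectation value when $k$ is followed by complete depolarization and all other gates are ideal. The *sensitivity* of $B$ is $s(B)=\sum_k\Delta_k$. The proposition rests on two lemmas.

**Lemma 1.** *There are a constant $C_0\ge1$ and circuits $B_0,B_1,\dots$, each with observable $Z$ on one output qubit, such that*
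$$f(B_i)=1,\qquad \omega(B_i)\le C_02^i,\qquad s(B_i)\ge\tfrac38\,4^i.$$
*The circuit $B_i$ has $4^{i+o(i)}$ gates, and $B_0$ is a single CNOT.*

**Lemma 2.** *Let $\kappa=1/(32C_0^4)$ and $0<4^iu\le\kappa$. If every CNOT of $B_i$ has a depolarizing parameter in $[u/3,u]$, then the noisy expectation value lies in $[0,\,1-4^iu/16]$.*

**The circuits.** Let $I\ge0$ be the least integer with $4^Ip\ge\kappa/4$. Then $2^I\le p^{-1/2}$. A unit contains:

- one copy of each of $B_0,\dots,B_I$, on separate qubits;
- a *sign qubit*, on which $R_X(\theta_*)$, $R_X(-\theta_*)$ and $R_X(0)$ act in this order;
- a *collector*, which at the end receives a CNOT from each block output and from the sign qubit.

The constant $\theta_*$ is fixed in Appendix D. The observable is the product of $Z$ over the $r$ collectors. This defines $U_+$. To obtain $U_-$, change $R_X(0)$ to $R_X(\pi)$ in one unit.

Part (i) and the gate count follow from Lemma 1. A path has weight at most
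$$I+2+\sum_{i\le I}C_02^i\le4C_0/\sqrt p$$
in each unit. This gives (ii) with $C=4C_0$.

For (iii), observe that every feature is a product over the units. The collector of an intact unit starts in $|0\rangle$ and is only a CNOT target, so its final reduced state is diagonal. Gates inserted afterwards therefore multiply the factor of that unit by a constant in $[-1,1]$. Up to this constant and the damping by the collecting CNOTs, the factor is the product of the $Z$ expectation values of the block outputs and the sign qubit.

Let $u\ge p$ be the largest depolarizing parameter in the feature. Since $1-y^3\le3(1-y)$ on $[0,1]$, all the parameters lie in $[u/3,u]$. There are two cases.

- If $u>\kappa$, then $B_0$ contributes a factor in $[0,1-\kappa/3]$.
- If $u\le\kappa$, take the least $i\ge0$ with $4^iu\ge\kappa/4$. Then $i\le I$ and $4^iu\le\kappa$. By Lemma 2, $B_i$ contributes a factor in $[0,1-\kappa/64]$.

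At least $r/2$ units are intact, so (iii) holds with $\gamma=\kappa/128$. ∎

### A.1 Proof of Lemma 1

**Step 1: rotations of Majorana operators.** On a register of $b$ qubits, define
$$\Gamma_{2a-1}=X_1\cdots X_{a-1}Z_a,\qquad \Gamma_{2a}=X_1\cdots X_{a-1}Y_a .$$
These $2b$ strings anticommute pairwise. In the state $|0\rangle^{\otimes b}$, the string $\Gamma_1=Z_1$ has expectation value $1$, and all the others have expectation value $0$.

Put $G_{2a-1}=X_a$ and $G_{2a}=Z_aZ_{a+1}$, so that $G_m\propto\Gamma_m\Gamma_{m+1}$. Conjugation by $e^{-i\theta G_m/2}$ rotates the plane spanned by $\Gamma_m,\Gamma_{m+1}$ and fixes the other $\Gamma$'s. By Givens elimination, every element of $SO(2b)$ is a product of at most $2b^2$ such rotations.

We implement each rotation with its own fresh ancilla and at most five gates.

- For $G=Z_aZ_{a+1}$, apply CNOTs from qubits $a$ and $a+1$ to the ancilla. Apply $R_Z(\theta)$ to the ancilla, and repeat the CNOTs.
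- For $G=X_a$, prepare the ancilla in $|+\rangle$ with $R_Y(\pi/2)$. Apply a CNOT from the ancilla to qubit $a$, apply $R_X(\theta)$ to the ancilla, and repeat the CNOT.

Consider a path that enters such an implementation backwards, with a string $P$ on the register and the identity on the ancilla. If $P$ commutes with $G$, the ancilla still carries the identity at its rotation, and $P$ comes out unchanged. Otherwise the ancilla carries a non-identity letter, which may change arbitrarily. The remaining CNOTs then leave either $P$ or $GP$ on the register. Hence *every path* takes a single $\Gamma_m$ to a single $\Gamma_{m'}$.

**Step 2: the gadget.** Take $b$ further qubits as inputs. A *query* applies a CNOT from input $a$ to register qubit $a$, for every $a$. It multiplies $\Gamma_{2a-1}$ and $\Gamma_{2a}$ by $Z$ on input $a$, and it fixes all $Z$ strings on the inputs. If the inputs have $Z$-values $z\in\{\pm1\}^b$, a query therefore acts on the span of the $\Gamma$'s as $D\otimes I_2$, where $D=\operatorname{diag}(z)$.

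Let $v=b^{-1/2}[1,\dots,1]^T$ and $R=2vv^T-I_b$, and let $E$ be an orthogonal matrix with first column $v$. The matrices $E\otimes I_2$ and $R\otimes I_2$ have determinant $1$. So $d$ queries and $d+2$ elements of $SO(2b)$ implement the Heisenberg map
$$\big(E^T(RD)^dE\big)\otimes I_2 .$$
For $d\ge2$, this takes at most $10(d+2)b^2+db\le21db^2$ gates. The output is register qubit 1.

Suppose that a fraction $\sin^2\vartheta$ of the $z_a$ equal $-1$. The matrix $RD$ rotates by $2\vartheta$ a plane that contains $v$, so the ideal output has expectation value
$$v^T(RD)^dv=\cos(2d\vartheta).\tag{4}$$

By Step 1, a path carries a single $\Gamma_m$ on the register at each query. It therefore leaves the gadget with $Z$ on at most $d$ inputs, and the identity on the other inputs.

**Step 3: recursion.** Let $B_0$ be one CNOT, with its target as output. Then $f(B_0)=\omega(B_0)=s(B_0)=1$. For $i\ge1$, set
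$$h=\lceil i/10\rceil,\qquad d=2^h,\qquad b=i^2d^2 .$$
The circuit $B_i$ runs $b$ copies of $B_{i-h}$ on separate qubits and feeds their outputs to the gadget. By (4), $f(B_i)=1$. The gadget has at most
$$n_i=21i^4d^5\le21\,i^4\,2^{i/2+5}$$
gates.

*Weight.* A path enters at most $d$ copies of $B_{i-h}$. Hence
$$\frac{\omega(B_i)}{2^i}\le\frac{\omega(B_{i-h})}{2^{i-h}}+\frac{n_i}{2^i}.$$
We can take $C_0=1+\sum_{i\ge1}n_i2^{-i}$, which is finite.

*Sensitivity.* A fault that lowers the expectation value of one copy by $\Delta$ makes that input equal to $-1$ with probability $\Delta/2$. By (4), it lowers the output of $B_i$ by $\Delta\sin^2(d\vartheta)$, where $\sin\vartheta=b^{-1/2}$. Faults inside the gadget contribute non-negative amounts to $s(B_i)$. Since $1/i\le d\vartheta\le\pi/2$,
$$s(B_i)\ge b\sin^2(1/i)\,s(B_{i-h})\ge4^h\Big(1-\frac1{3i^2}\Big)s(B_{i-h}).$$
Moreover, $\prod_{i\ge1}\big(1-\frac1{3i^2}\big)\ge1-\pi^2/18>3/8$. Thus $s(B_i)\ge\frac384^i$.

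*Size.* The gate counts satisfy $\ell_i/4^i\le i^2\ell_{i-h}/4^{i-h}+O(1)$. The recursion has $O(\log i)$ steps, so $\ell_i\le4^i2^{O(\log^2i)}$. Conversely, $\ell_i\ge s(B_i)/2$, because each $\Delta_k\le2$. ∎

### A.2 Proof of Lemma 2

Let $p_k$ be the parameter of CNOT $k$. For $x\in[0,1]$, let $F(x)$ be the expectation value with parameters $xp_k/u$. The quantity to be bounded is $F(u)$.

By the path expansion, $F$ is a polynomial of degree at most $C_02^i$. It satisfies $\|F\|\le1$ and $F(0)=1$. The expectation value is affine in each parameter separately, so
$$F'(0)=-\sum_k\frac{p_k}u\Delta_k\le-\frac{4^i}8 .$$
Markov's inequality gives $\|F'\|\le2C_0^24^i$ and $\|F''\|\le4C_0^416^i$. Therefore
$$0\le1-2C_0^24^iu\le F(u)\le1-\frac{4^iu}8+2C_0^4(4^iu)^2\le1-\frac{4^iu}{16}.\qquad∎$$

## Appendix B. Proof of the Upper Bound in Theorem 1

The proof shows that a very good fit is possible only when the training circuits have few, small weights. In that case the coefficients of $g_U$ cannot be large. We follow the classical method of Müntz polynomials and Blaschke products [19].

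For a finite set $V$ of non-negative integers, define
$$\sigma(V)=\sum_{w\in V}(2w+1),\qquad M(V)=\sum_{w\in V}(2w+1)\prod_{v\in V\setminus\{w\}}\frac{v+w+1}{|v-w|}.$$

**Lemma 3.** *We have $M(V)\le e^{9\sqrt{\sigma(V)}}$. Moreover, if $Q(y)=\sum_{w\in V}c_wy^w$ and $\|Q\|\le1$, then $\sum_w|c_w|\le M(V)$.*

*Proof.* Write $\sigma=\sigma(V)$, and note that $\sigma\ge|V|^2$. Fix $w\in V$. Each factor of the product is at most $1+(2v+1)/|v-w|$. By $\ln(1+x)\le3x^{1/3}$ and Hölder's inequality, the logarithm of the product is at most
$$3\sigma^{1/3}\Big(\sum_{v\ne w}|v-w|^{-1/2}\Big)^{2/3}\le3\sigma^{1/3}\big(4\sqrt{|V|}\big)^{2/3}\le8\sqrt\sigma .$$
Hence $M(V)\le\sigma e^{8\sqrt\sigma}\le e^{9\sqrt\sigma}$.

By Müntz's formula [19], the distance in $L^2[0,1]$ from $y^w$ to the span of the other monomials $y^v$, $v\in V$, equals
$$(2w+1)^{-1/2}\prod_{v\ne w}\frac{|v-w|}{v+w+1}.$$
The product of $|c_w|$ and this distance is at most $\|Q\|_{L^2}\le1$. Summing over $w$ proves the second claim. ∎

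Fix $U$ and $\boldsymbol\alpha$, and write $\eta=\eta_{\boldsymbol\alpha}(U)$. Let
$$y_j=(1-p)^{\lambda_j}\le e^{-p},\qquad m(z)=1-\sum_{j=1}^J\alpha_jy_j^z,$$
$$\Lambda=\{w(W):W\in\mathcal C(U),\ f(W)\ne0\}.$$
By (1), $g_U$ is a linear combination of the polynomials $g_W$ with $W\in\mathcal C(U)$. Thus $g_U(y)=\sum_{w\in\Lambda}c_wy^w$, and
$$e_{\boldsymbol\alpha}(U)=\Big|\sum_{w\in\Lambda}c_wm(w)-\alpha_0\Big|,\qquad e_{\boldsymbol\alpha}(W)=|f(W)\,m(w(W))-\alpha_0|.\tag{5}$$

**Step 1: the constant term.** Call a rotation *free* if its angle is not $0$, $\pi/2$ or $\pi$ modulo $2\pi$. For a free rotation, all three coefficients in (1) are nonzero. Any other rotation is replaced by itself.

Move $O$ backwards until it first anticommutes with the axis of a free rotation. If this never happens, then $g_W=g_U$ for all $W\in\mathcal C(U)$, and $e_{\boldsymbol\alpha}(U)=\eta$.

Otherwise, take two circuits in $\mathcal C(U)$ that differ only at that rotation, with angles $0$ and $\pi$. Their polynomials are negatives of each other. By (5), it follows that
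$$|\alpha_0|\le\eta,\qquad |m(w)|\le2\eta\quad\text{for all }w\in\Lambda.\tag{6}$$

**Step 2: reduction to a very good fit.** Set
$$a=\ln(8A),\qquad z_0=a/p,\qquad H=a^2/p,\qquad L=e^{27\sqrt H}=(8A)^{27/\sqrt p}.$$
Any set $V$ with $\sum_{w\in V}w\le2H$ has $\sigma(V)\le6H+1\le9H$. By Lemma 3, such a set satisfies $M(V)\le L$.

If $\eta>1/(4L)$, then $e_{\boldsymbol\alpha}(U)\le1+A\le8AL\eta$, which is the desired bound. So assume that $\eta\le1/(4L)$. For $w\in\Lambda$, (6) gives $1/2\le|1-m(w)|\le Ae^{-pw}$. Hence
$$w\le\ln(2A)/p\le z_0-1 .$$

**Step 3: the weights sum to at most $H$.** Suppose not. Each weight is at most $z_0\le H$, so there is a set $V\subseteq\Lambda\setminus\{0\}$ with $H<\sum_{w\in V}w\le2H$. Define
$$\beta(z)=\prod_{w\in V}\frac{z-w}{z+w},\qquad \Psi(z)=\frac{m(z)}{\beta(z)}-\sum_{w\in V}\frac{m(w)}{\beta'(w)(z-w)} .$$
Since
$$\frac1{|\beta'(w)|}=2w\prod_{v\in V\setminus\{w\}}\frac{v+w}{|v-w|},$$
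we have $\sum_{w\in V}|m(w)/\beta'(w)|\le2\eta M(V)\le1/2$.

The singularities of $\Psi$ at the points of $V$ are removable. Thus $\Psi$ is bounded and analytic on $\operatorname{Re}z\ge0$. On the imaginary axis, $|\beta|=1$, $|m|\le1+A$ and $|z-w|\ge1$, so $|\Psi|\le A+3/2$ there. The maximum principle for bounded analytic functions extends this bound to the half-plane.

We now evaluate at $z_0$, using $z_0-w\ge1$ and $(z_0-w)/(z_0+w)\le e^{-2w/z_0}$:
$$|m(z_0)|\le(A+2)\,\beta(z_0)\le3A\,e^{-2H/z_0}=\frac3{64A}.$$
On the other hand, $m(z_0)\ge1-Ae^{-pz_0}=7/8$. This is a contradiction.

**Step 4: conclusion.** By Steps 2 and 3, $M(\Lambda)\le L$. Lemma 3 applied to $g_U$ gives $\sum_w|c_w|\le L$. Then (5) and (6) yield $e_{\boldsymbol\alpha}(U)\le(2L+1)\eta$.

In every case, $e_{\boldsymbol\alpha}(U)\le8AL\eta\le(8A)^{28/\sqrt p}\eta$. ∎

## Appendix C. Proofs of the Lower Bound in Theorem 1 and of Theorem 2

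We first construct coefficients that fit all variants. The tools are standard: extrapolation from Chebyshev nodes (see [20] for its use in ZNE), the grid estimate of [21], and the approximation of monomials in [22]. Cancelling the noise on all paths up to a given weight is also the aim of the filters in [12].

Say that a ZNE estimator is *exact to degree $d$* if $\alpha_0=0$ and $\sum_j\alpha_jQ(y_j)=Q(1)$ for all polynomials $Q$ of degree at most $d$, where $y_j=(1-p)^{\lambda_j}$.

**Lemma 4.** *Let $p\le1/4$.*

*(a) For every $d\ge0$, some ZNE estimator is exact to degree $d$ and has $\|\boldsymbol\alpha\|_1\le e^{3d\sqrt p}$.*

*(b) With the folded levels of Theorem 2, some estimator is exact to degree $\lfloor1/(2\sqrt p)\rfloor$ and has $\|\boldsymbol\alpha\|_1\le2$.*

*Proof.* (a) The case $d=0$ is trivial. For $d\ge1$, let $T_d$ be the Chebyshev polynomial, and use as nodes the $d+1$ extremal points of $T_d\big(\frac{2y-1}{1-2p}\big)$ in $[p,1-p]$. Let the $\alpha_j$ be the Lagrange weights for evaluation at $1$. Their signs alternate, as do the values of this polynomial at the nodes. Therefore
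$$\|\boldsymbol\alpha\|_1=T_d\Big(\frac1{1-2p}\Big)\le T_d(1+4p)\le e^{d\sqrt{8p}}\le e^{3d\sqrt p},$$
where we used $\operatorname{arccosh}(1+x)\le\sqrt{2x}$.

(b) The first node is $1-p$, consecutive nodes are at most $2p$ apart, and the last node is at most $p$. So every point of $[0,1]$ is within $p$ of a node. For $Q$ of degree at most $d=\lfloor1/(2\sqrt p)\rfloor$, Markov's inequality gives
$$\|Q\|\le\max_j|Q(y_j)|+2d^2p\|Q\|\le\max_j|Q(y_j)|+\tfrac12\|Q\| .$$
Thus $(Q(y_j))_j\mapsto Q(1)$ is a well-defined functional of norm at most $2$ on a subspace of $\ell_\infty$. A Hahn–Banach extension supplies $\boldsymbol\alpha$. ∎

**Lemma 5.** *If a ZNE estimator is exact to degree $d$, then every $t$-variant $W$ of $U$ satisfies*
$$e_{\boldsymbol\alpha}(W)\le2\cdot3^{t/2}(1+\|\boldsymbol\alpha\|_1)\exp\left(-\frac{(d+1)^2}{\omega(U)}\right).$$

*Proof.* Let $1\le w\le\omega(U)$, and let $\zeta+w$ be binomial with parameters $2w$ and $1/2$. Writing $y=\cos^2(\vartheta/2)$, we have
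$$y^w=\mathbb E\cos(\zeta\vartheta)=\mathbb E\,T_{|\zeta|}(2y-1).$$
Dropping the terms with $|\zeta|\ge d+1$ leaves a polynomial of degree at most $d$. By Hoeffding's inequality, it differs from $y^w$ by at most $2e^{-(d+1)^2/w}$ on $[0,1]$. Exactness then gives
$$\Big|1-\sum_j\alpha_jy_j^w\Big|\le2(1+\|\boldsymbol\alpha\|_1)\,e^{-(d+1)^2/\omega(U)}.$$
For $w=0$, the left-hand side vanishes. The claim follows from (2) and (3). ∎

**Lower bound in Theorem 1.** Let $p\le1/4$ and $A\ge2$. Set
$$d=\Big\lfloor\frac{\ln A}{3\sqrt p}\Big\rfloor,\qquad r=\Big\lceil\frac{\ln(2A)}\gamma\Big\rceil\le\Big(\frac2\gamma+2\Big)\ln A .$$
Lemma 4(a) provides an estimator that is exact to degree $d$, with $\|\boldsymbol\alpha\|_1\le A$. By Proposition 1(iii),
$$e_{\boldsymbol\alpha}(U_+)\ge1-Ae^{-\gamma r}\ge1/2 .$$
By Lemma 5 and Proposition 1(ii), its error on every Clifford variant is at most
$$2(1+A)\exp\left(-\frac{\ln^2A}{9Cr\sqrt p}\right)\le2(1+A)\,A^{-2c/\sqrt p},\qquad c=\frac1{18C(2/\gamma+2)} .$$
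Since $4(1+A)\le A^4$, we obtain $K(p,A)\ge A^{2c/\sqrt p-4}$. This is at least $A^{c/\sqrt p}$ when $p\le p_0:=\min\{1/4,\,c^2/16\}$. ∎

**Proof of Theorem 2.** Take the coefficients of Lemma 4(b), and give all other features coefficient zero. Their Euclidean norm is at most $2$. Here $(d+1)^2\ge1/(4p)$, so Lemma 5 bounds their error on every $t$-variant by $\varepsilon$. The minimum of the ridge objective is therefore at most $S\varepsilon^2+4\mu\le5\mu$. This proves the first two inequalities.

By Proposition 1(iii) and the Cauchy–Schwarz inequality,
$$|\hat{\boldsymbol\alpha}^T\boldsymbol\phi(U_\pm)-\hat\alpha_0|\le\sqrt{5J}\,e^{-\gamma r}\le1/2 .$$
The error is thus at least $1/2$ on $U_+$ if $\hat\alpha_0\le0$, and on $U_-$ if $\hat\alpha_0\ge0$. Clipping the prediction to $[-1,1]$, as in [1], does not change this conclusion. ∎

## Appendix D. Proofs of Theorem 3 and Proposition 2

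**Proof of Theorem 3.** We choose $\theta_*$ so that the training data carry no information about the sign of the target.

Put $\tau=\tan(\theta_*/2)\in(0,1)$. By (1), the rotation $R_X(\pm\theta_*)$ is replaced by the angles $0,\pi,\pi/2$ with probabilities proportional to
$$1\mp\tau,\qquad\tau(1\mp\tau),\qquad2\tau .$$
Let $\chi\in\{0,\pm1\}$ be the expectation value of $Z$ on a sign qubit after both of these rotations have been replaced. Then
$$\Pr(\chi=1):\Pr(\chi=-1)=(1-\tau^2)(1+\tau^2):\big(2\tau(1-\tau^2)+4\tau^2\big).$$
The two probabilities agree when $(1-\tau^2)(1-\tau)^2=4\tau^2$. This equation has a root in $(0,1)$ by the intermediate value theorem. We use that root to define $\theta_*$.

Condition on the positions of the kept rotations. Fewer than $r/2$ are kept, so some intact unit contains none. By the factorization in Appendix A, the vector formed by the label and the non-constant features of a training circuit is a multiple of that unit's $\chi$. The remaining vector factor is independent of $\chi$. The distribution of the whole vector is therefore invariant under negation.

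The rotations $R_X(0)$ and $R_X(\pi)$ are never altered by the substitution. Since they lie in an intact unit, passing from $U_+$ to $U_-$ only negates this vector. Hence the training data have exactly the same distribution for both targets. This also holds for sampled features, because the law of a $\pm1$ outcome is determined by its mean.

By Proposition 1(iii), a single outcome on the target has total variation distance at most $e^{-\gamma r}$ between $U_+$ and $U_-$. The complete inputs of the estimator are thus at distance at most $NJe^{-\gamma r}$. An estimate with error less than $1$ identifies the sign of the target. Success with probability $2/3$ in both cases requires distance at least $1/3$, which proves the bound on $NJ$.

Finally, a Clifford variant has raw bias at most $1-(1-p)^{\omega(U_\pm)}\le p\,\omega(U_\pm)\le Cr\sqrt p$. ∎

**Proof of Proposition 2.** Every weight $w$ in the set $\Lambda$ of Appendix B satisfies $1-(1-p)^w\le\delta$. Hence $pw\le-\ln(1-\delta)\le2\delta$, and $g_U$ has degree at most $2\delta/p$. Markov's inequality gives
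$$|g_U(1)-g_U(1-p)|\le2p(2\delta/p)^2=8\delta^2/p,$$
which is (i). Lemma 4(a) with $d=\lfloor2\delta/p\rfloor$ gives (ii).

For (iii), take $C'=C_0$ and $c'=\min\{\sqrt\kappa,\,1/(64C_0^2)\}$. Let $i$ be the largest integer with $C_02^ip\le\delta$. By Lemma 1, all Clifford variants of $B_i$ have raw bias at most $\delta$. Moreover, $4^ip\le\delta^2/p\le\kappa$. Lemma 2 with $u=p$ then shows that the raw bias of $B_i$ is at least
$$\frac{4^ip}{16}\ge\frac{\delta^2}{64C_0^2\,p}\ge\frac{c'\delta^2}p.\qquad∎$$
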